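# Online Learning with Unannounced Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study losses $\langle g_t,w\rangle+a_t\psi(w)$ in which the convex regularizer $\psi$ is known, but its weight $a_t\in[0,\gamma]$ is revealed only after the prediction. Cutkosky and Mhammedi built their fully unconstrained algorithm on this game, paying $\psi(u)\sqrt{\sum_t a_t^2}$ in regret against a comparator $u$. We show that for the $p$-th power of any norm, $p>1$, the price is only $\frac{p}{2(p-1)}\gamma\psi(u)\log(\sum_t a_t/\gamma)$ to leading order. This holds in every dimension and for all $u$ simultaneously, and the constant is optimal. For arbitrary convex $\psi$, we bound the price by a local scalar modulus. On every compact domain, this modulus determines the minimax regret up to a $\log\log$ factor and a horizon-free term. There, the price is logarithmic exactly when $\psi$ is exp-concave, and the square root is necessary exactly when $\psi$ is affine and non-constant on some segment.

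## 1 Regularized Online Learning

This paper concerns online convex optimization with composite losses, which consist of a linear part and a known regularizer. When the weight of the regularizer is announced before each round, it adds essentially nothing to the regret [2, 3]. Cutkosky and Mhammedi [1] needed a version in which the weight is chosen afterwards, because their algorithm regularizes only once it has seen an unexpectedly large gradient. They formulated the following game.

> **Protocol 1. Regularized online learning with magnitude hints.**
>
> **Input:** a nonempty closed convex set $\mathcal W\subseteq\mathbb R^d$, a convex function $\psi:\mathbb R^d\to\mathbb R_{\ge0}$, and $\gamma>0$.
>
> For $t=1,\dots,T$:
> 1. The learner receives a hint $h_t>0$, non-decreasing in $t$.
> 2. The learner plays $w_t\in\mathcal W$.
> 3. It observes $g_t$ with $\|g_t\|\le h_t$, and $a_t\in[0,\gamma]$.
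> 4. It pays $\ell_t(w_t)$, where $\ell_t(w)=\langle g_t,w\rangle+a_t\psi(w)$.
>
> The regret against $u\in\mathcal W$ is $\mathrm{Regret}_T(u)=\sum_{t=1}^T(\ell_t(w_t)-\ell_t(u))$.

The target set in [1], and reached there for $\mathcal W=\mathbb R$, is
$$
\mathrm{Regret}_T(u)\le\widetilde O\left(\|u\|\sqrt{h_T^2+\textstyle\sum_t\|g_t\|^2}+\psi(u)\sqrt{\gamma^2+\textstyle\sum_t a_t^2}\right).\tag{1}
$$
The first term is the usual cost of linear losses. We call the remainder the *price* of the regularizer. The price in (1) comes from treating $\psi(w)$ as one more coordinate, on which $a_t$ is a linear loss. We ask whether that price is real: **for a given $\psi$, how much does it cost to learn the weights one round late?**

**Our new bounds.** Let $A_T=\sum_{t\le T}a_t$. If $\psi=\phi^p$ for any convex $\phi\ge0$ and $p>1$, we obtain the price
$$
\frac{p}{p-1}\,\gamma\,\psi(u)\left(5+\frac12\log\left(1+\frac{A_T}{\gamma}\right)\right)\tag{2}
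$$
(Theorem 3). This covers the regularizers $|w|^{1+q}$ used in [1]. It also covers functions such as $\|w\|_1^2$ and $\|w\|_\infty^2$, which are neither smooth nor strictly convex. For powers of norms, the factor $\frac12$ cannot be lowered (Theorem 6).

For general $\psi$, the price is governed by how much $\psi$ can change along a nearly flat chord through $u$ (Theorems 4 and 7). For smooth, strongly convex $\psi$, we identify the optimal coefficient of $\log A_T$ at each comparator. It is $\gamma/2$ times the squared Newton decrement of $\psi$ (Theorems 5 and 6).

**Comparison with previous bounds.** To our knowledge, (1) is the best comparator-adaptive bound available for Protocol 1, and no lower bound for its price was known. Recent advances on fully unconstrained learning [4, 5] address the unknown Lipschitz constant rather than the weights. Three other lines of work are close to ours.

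- First, for $\psi=\|w\|^2$ the losses are quadratically bounded in the sense of Jacobsen and Cutkosky [6]. Their bound for that larger class contains $\gamma\|u\|^2\sqrt T$, whereas (2) gives $O(\gamma\|u\|^2\log T)$.
- Second, for $\psi=\|w\|^2$ on a ball of radius $D$, adaptive online gradient descent [7] already yields a price $O(\gamma D^2\log T)$. It needs strong convexity, and it scales with $D$ instead of $\|u\|$. Methods for exp-concave losses [8] pay a factor of $d$. Moreover, our losses need not be exp-concave, since $a_t$ can vanish.
- Third, lifting to the epigraph of $\psi$ gives linear optimization over a curved set, where fast rates are known [9, 10]. Those results assume curvature in every direction. We need curvature only along chords on which $\psi$ changes, and our lower bounds show that this is the right requirement.

## 2 Notation

The norm $\|\cdot\|$ is Euclidean and logarithms are natural. We write $g_{1:t}=\sum_{s\le t}g_s$, $V_t=\sum_{s\le t}\|g_s\|^2$ and $A_t=\sum_{s\le t}a_s$. Learners are deterministic.

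For convex $f$, let $f'(x;v-x)$ be the one-sided directional derivative, and let
$$D_f(v,x)=f(v)-f(x)-f'(x;v-x)\ge0 .$$
If $f$ is finite on $\mathbb R^d$, then $f'(x;v-x)=\max_{\theta\in\partial f(x)}\langle\theta,v-x\rangle$. We use the following consequence of first-order optimality. If $x$ minimizes a sum $f=f_0+f_1$ of convex functions over $\mathcal W$, and $f_1$ is finite on $\mathbb R^d$, then
$$f(v)\ge f(x)+D_{f_1}(v,x)\qquad(v\in\mathcal W).\tag{3}$$

Replacing $(a_t,\psi)$ by $(a_t/\gamma,\gamma\psi)$ leaves the losses unchanged. The appendices therefore take $\gamma=1$.

## 3 Overview of Approach

We first show that the two parts of the loss can be treated separately, and that their costs add. We then handle the weights by following the regularized leader, while giving $\psi$ slightly more weight than it has actually received.

### 3.1 Separating the Two Parts of the Loss

Consider functions $R_1\le R_2\le\cdots$ on $\mathbb R^d$ that are differentiable, strictly convex and superlinear, with $R_t$ available before $w_t$ is chosen. Call the sequence *stable* if, for all $v,w$ and $t$,
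$$
R_t(w)+\langle\nabla R_t(w),v-w\rangle+\langle g_t,w-v\rangle\le R_{t+1}(v).\tag{4}
$$
Put $\mathcal R_T(u)=R_{T+1}(u)-\min R_1$. Inequalities of this kind underlie parameter-free mirror descent [11].

For example, $R_t(w)=\frac{\|w-w_0\|^2}{2\eta}+\frac\eta2V_{t-1}$ is stable by Young's inequality. The next lemma supplies a parameter-free choice. The bound is of a known form [11, 12], and Appendix D proves the version we need.

**Lemma 1.** *For every $\epsilon>0$ there is a stable sequence of radial functions with*
$$\mathcal R_T(u)\le\epsilon h_1+6\|u\|\sqrt{\bar V L}+4\|u\|h_TL,$$
*where $\bar V=h_T^2+V_T$ and $L=\log\big(e+32\|u\|\bar V/(\epsilon h_1^2)\big)$.*

The analogue of (4) for the weights does not involve $g_t$ at all.

**Lemma 2.** *Let $(R_t)$ be stable. Let $\Omega_0,\Omega_1,\dots$ be continuous and convex on $\mathcal W$, with $\Omega_t$ determined by $a_1,\dots,a_t$. Suppose that for all $v,w\in\mathcal W$,*
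$$
\Omega_{t-1}(w)+\Omega_{t-1}'(w;v-w)+a_t\psi(w)\le\Omega_t(v).\tag{5}
$$
*If $w_t$ minimizes $f_t(w)=\langle g_{1:t-1},w\rangle+R_t(w)+\Omega_{t-1}(w)$ over $\mathcal W$, then*
$$\mathrm{Regret}_T(u)\le\mathcal R_T(u)+\Omega_T(u)-A_T\psi(u)-\inf_{\mathcal W}\Omega_0 .$$

*Proof.* Add (4) and (5) at $w=w_t$. For every $v\in\mathcal W$, this gives
$$f_{t+1}(v)\ge f_t(w_t)+f_t'(w_t;v-w_t)+\ell_t(w_t)\ge\min f_t+\ell_t(w_t).$$
Hence $\sum_t\ell_t(w_t)\le f_{T+1}(u)-\min f_1$. Now subtract $\sum_t\ell_t(u)$. ∎

For $\psi=\phi^p$, it is enough to take $\Omega_t$ to be a multiple of $\psi$. Write $\kappa=p/(p-1)$.

> **Algorithm 1. Inflated weights.** Set $B_0=4\kappa\gamma$. In round $t$, play
> $$w_t=\operatorname*{argmin}_{w\in\mathcal W}\ \langle g_{1:t-1},w\rangle+R_t(w)+B_{t-1}\psi(w).$$
> After observing $a_t$, set
> $$B_t=B_{t-1}\left(1-\frac{a_t}{(p-1)B_{t-1}}\right)^{-(p-1)}.$$

**Theorem 3.** *Let $\psi=\phi^p$, where $\phi:\mathbb R^d\to\mathbb R_{\ge0}$ is convex and $p>1$. With any stable sequence, Algorithm 1 guarantees, for all $T$ and $u\in\mathcal W$,*
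$$
\mathrm{Regret}_T(u)\le\mathcal R_T(u)+\psi(u)\min\left\{\kappa\gamma\Big(5+\tfrac12\log\big(1+\tfrac{A_T}\gamma\big)\Big),\ \ 4\kappa\gamma+\sqrt{3\kappa\textstyle\sum_ta_t^2}\right\}.
$$

The second entry shows that, for fixed $p$, the price is never of larger order than in (1). For $\psi=\|w\|^p$ on $\mathbb R^d$ with Lemma 1, the iterate is a multiple of $g_{1:t-1}$. A round then takes $O(d)$ operations plus the solution of one scalar equation. Shrinking the leader by a logarithmic amount also appears in minimax Gaussian density estimation [13], where the weights are known.

### 3.2 Proof of Theorem 3

We check (5) for $\Omega_t=B_t\psi$. Write $B=B_{t-1}$, $s=\phi(w)$, $r=\phi(v)$ and $x=a_t/((p-1)B)$. Since $B\ge B_0$,
$$(p+1)x\le\frac{2\kappa\gamma}{B}=\frac{B_0}{2B}\le\frac12 .$$
Convexity of $\phi$ gives $\psi'(w;v-w)\le ps^{p-1}(r-s)$. So the left side of (5) is at most
$$pBrs^{p-1}-(p-1)B(1-x)s^p .$$
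Over $s\ge0$, this is maximized at $s=r/(1-x)$. The maximum is $B(1-x)^{-(p-1)}r^p=B_t\psi(v)$, which proves (5).

By Lemma 2, the price is at most $E_T\psi(u)$, where $E_t=B_t-A_t$. Bernoulli's inequality gives $(1-x)^{-(p+1)}\le1+B_0/B$. A second-order Taylor expansion of $(1-x)^{-(p-1)}$ then yields
$$
0\le E_t-E_{t-1}\le\frac{\kappa a_t^2}{2B_{t-1}}\left(1+\frac{B_0}{B_{t-1}}\right).\tag{6}
$$

Put $b=B_0-\gamma\ge\max\{\gamma,\frac34B_0\}$. Since $B_{t-1}\ge b+A_t$ and $a_t^2\le\gamma a_t$,
$$
E_T\le B_0+\frac{\kappa\gamma}2\int_0^{A_T}\left(\frac1{b+y}+\frac{B_0}{(b+y)^2}\right)dy\le4\kappa\gamma+\frac{\kappa\gamma}2\left(\log\Big(1+\frac{A_T}\gamma\Big)+\frac43\right).
$$
This is the first bound.

For the second, (6) also gives $E_t\le E_{t-1}+\kappa a_t^2/E_{t-1}$. Square this and use $E_{t-1}\ge4\kappa\gamma$ to get $E_t^2\le E_{t-1}^2+3\kappa a_t^2$. Summing over $t$ finishes the proof. ∎

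## 4 Generalizations

Inequality (5) is additive, so several regularizers with separate weights cost at most the sum of their prices. For example, the losses $\langle g_t,w\rangle+\sum_ia_{t,i}w_i^2$ with $a_{t,i}\in[0,\gamma]$ have price at most $\gamma\|u\|^2(10+\log(1+T))$.

Lemma 2 also gives (1) for every $\psi$, $\mathcal W$ and $d$. Let $(r_t)$ be the sequence of Lemma 1 on $\mathbb R$, for the inputs $a_t$ and hints $\gamma$. Each $r_t$ is non-decreasing on $[0,\infty)$, so (4) for $(r_t)$ implies (5) for $\Omega_t=A_t\psi+r_{t+1}\circ\psi$.

To see when one can do better, define for $n\ge1$ and $u\in\mathcal W$ the *flatness modulus*
$$
\omega(n;u)=\sup_{x\in\mathcal W}\Big\{\sqrt n\,|\psi(u)-\psi(x)|-nD_\psi(u,x)\Big\},\qquad\omega(n)=\sup_{u\in\mathcal W}\omega(n;u).
$$
After about $n$ weights of size $\gamma$ arrive at random times, their total fluctuates by $\gamma\sqrt n$. The first term measures what this fluctuation gains by moving the optimum between $x$ and $u$. The second measures how strongly the accumulated curvature resists that move. Note that $\omega(n;u)\ge0$, and that $\omega(n;u)/\sqrt n$ is non-increasing in $n$.

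**Theorem 4.** *Let $\psi$ be any convex regularizer, let $(R_t)$ be stable, and fix $n\ge1$. There is a learner such that, for all $T$ and $u\in\mathcal W$,*
$$
\mathrm{Regret}_T(u)\le2\mathcal R_T(u)+2^{10}n\gamma\,\psi(u)+2^7\gamma\sum_{\substack{j\ge0\\2^jn\le n+2^{-10}A_T/\gamma}}\omega(2^jn;u).
$$

The learner averages regularized leaders whose total weight is perturbed by its square root, in the spirit of [14, 15]. It also adds the modulus itself to the objective. The modulus need not be convex, but a small fraction of the accumulated $A_t\psi$ restores convexity. This is what makes the bound local in $u$. If one settles for $\omega(2^jn)$ in place of $\omega(2^jn;u)$, the added term is constant, and the learner never evaluates the modulus.

The theorem applies on unbounded domains. For instance, $\psi=\|w\|^2$ has $\omega(n;u)\le2\|u\|^2$ for $n\ge4$. It also distinguishes between comparators. For the Huber function with threshold $1$ on $[-2,2]$, the modulus has order $\sqrt n$ when $|u|\ge1$, but is bounded in $n$ when $|u|<1$. A single learner thus pays a logarithmic price against every comparator of the second kind.

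For smooth regularizers we can find the exact coefficient. Let
$$\nu(u)=\nabla\psi(u)^\top\big(\nabla^2\psi(u)\big)^{-1}\nabla\psi(u)$$
be the squared Newton decrement.

**Theorem 5.** *Let $\mathcal W$ be compact, and let $\psi$ be $C^2$ with positive definite Hessian on $\mathcal W$. For every $\varepsilon>0$ and every stable sequence, there are a learner and a constant $b$ such that, for all $T$ and $u\in\mathcal W$,*
$$\mathrm{Regret}_T(u)\le\mathcal R_T(u)+\frac\gamma2\big(\nu(u)+\varepsilon\big)\log\Big(1+\frac{A_T}\gamma\Big)+b .$$

Theorems 4 and 5 are proved in Appendices B and C.

## 5 Lower Bounds

Our lower bounds use a simple adversary. It repeats one small gradient, and it draws the weights independently from $\{0,\gamma\}$ at a rate unknown to the learner. Bayesian constructions of this type appear in [9, 16]. All proofs for this section are in Appendix A.

The first result shows that the leading constants in Theorems 3 and 5 cannot be improved, even locally.

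**Theorem 6.** *Let $u_0$ be an interior point of $\mathcal W$. Suppose that either*

1. *$\psi$ is the $p$-th power of a norm, $p>1$, and $\nu=\kappa\psi(u_0)>0$; or*
2. *$\psi$ is $C^2$ near $u_0$ with positive definite Hessian, and $\nu=\nu(u_0)>0$.*

*For every $\varepsilon\in(0,1)$ and every neighborhood $\mathcal U$ of $u_0$, there are $b$ and $M_0$ with the following property. For every learner and integer $M\ge M_0$, there are a sequence of $T=M^3$ rounds with constant hints $h_t=\|g_t\|=O(M^{-2})$, and a comparator $u\in\mathcal U$, such that*
$$\mathrm{Regret}_T(u)\ge(1-\varepsilon)\frac{\gamma\nu}2\log\max\Big\{M,\frac{A_T}\gamma\Big\}-b .$$

On these sequences $h_T^2+V_T=O(1/M)$. The first term of (1) therefore tends to zero, even with polylogarithmic factors, and cannot absorb the lower bound.

Now let $\psi$ be arbitrary and $\mathcal W$ compact, and put $Y=\max_{\mathcal W}\psi$. Let $\mathfrak R(V,A)$ be the minimax regret over all horizons, all comparators, and all sequences with $V_T\le V$ and $A_T\le A$. The learner may know $V$ and $A$, and the hints are $\sqrt V$. Define
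$$
\Lambda=\sup_{n\ge64}\ \omega(n)\log\Big(1+\frac A{16\gamma n}\Big),\qquad\Sigma=\sum_{j\ge6:\ 2^j\le64+2^{-10}A/\gamma}\omega(2^j).
$$

**Theorem 7.** *For all $V>0$ and $A\ge2^{10}\gamma$,*
$$
\max\Big\{\tfrac12\operatorname{diam}(\mathcal W)\sqrt V,\ 10^{-3}\gamma\Lambda\Big\}\le\mathfrak R(V,A)\le2\operatorname{diam}(\mathcal W)\sqrt V+2^{16}\gamma Y+2^7\gamma\Sigma .
$$
*Moreover, $\Sigma\le C\Lambda\log\log(A/\gamma)$ for a universal constant $C$.*

The extra $\log\log$ factor disappears when $\omega(n)$ has order $n^\alpha$ for some $\alpha\in[0,\frac12]$. For example, take $\psi(w)=1+w+|w|^r$ on $[-1,1]$, with $r>2$. Then $\omega(n)\asymp n^{(r-2)/(2r-2)}$, so every exponent in $(0,\frac12)$ occurs as the growth rate of the price. The two extremes have exact descriptions.

**Corollary 8.** *Let $\mathcal W$ be compact and $\psi$ non-constant on it. Fix $V$ and $\gamma$, and let $A\to\infty$.*

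1. *Always $\mathfrak R(V,A)=\Omega(\log A)$.*
2. *$\mathfrak R(V,A)=O(\log A)$ if and only if $e^{-\alpha\psi}$ is concave on $\mathcal W$ for some $\alpha>0$.*
3. *If $\psi$ is affine and non-constant on some segment of $\mathcal W$, then $\mathfrak R(V,A)=\Theta(\sqrt A)$. Otherwise $\mathfrak R(V,A)=o(\sqrt A)$.*

Thus the square root in (1) is necessary for a norm, and unnecessary for any higher power of that norm.

## 6 Discussion

The price of an unannounced weight depends on $\psi$ through one scalar modulus, with no separate dependence on dimension. Two questions remain. We do not know a finer invariant that closes the $\log\log$ gap in Theorem 7. Also, we measure the linear part through $V_T$, as (1) does. If one fixes the horizon and a gradient bound instead, some flat chords become too steep for the adversary to reach, and the price can be smaller.

### 6.1 Unknown Lipschitz Constants

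In the main application of [1], the total weight is only doubly logarithmic, so (2) does not change the leading terms there. Instead, it lets that result tolerate adversarial quadratic terms in the losses.

**Corollary 9.** *Let $\psi=\|w\|^2$, suppose no hints are given, and choose $h_1>0$. Let $G=\max\{h_1,\max_t\|g_t\|\}$, and let $\overline{\mathcal R}_T(u)$ be the bound of Lemma 1 with $h_T$ replaced by $G$. There is a learner with*
$$
\mathrm{Regret}_T(u)\le\overline{\mathcal R}_T(u)+G\|u\|+\frac{G^2}{4\gamma}+O\left(\gamma\|u\|^2\log\frac{G\,(2+A_T/\gamma)}{h_1}\right).
$$

*Proof.* We use the clipping of [17] and a simplified form of the added weights of [1]. Set $h_{t+1}=\max\{h_t,\|g_t\|\}$ and $b_t=\gamma(h_{t+1}-h_t)/h_{t+1}$. Run Algorithm 1, with $2\gamma$ in place of $\gamma$, on the gradients $g_th_t/h_{t+1}$ and weights $a_t+b_t$. The true regret exceeds the regret of this run by at most
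$$G\|u\|+\|u\|^2\sum_tb_t+\sum_t\Big((h_{t+1}-h_t)\|w_t\|-b_t\|w_t\|^2\Big).$$
Here $\sum_tb_t\le\gamma\log(G/h_1)$. Each term of the last sum is at most $h_{t+1}(h_{t+1}-h_t)/(4\gamma)$, so that sum is at most $G^2/(4\gamma)$. Now apply Theorem 3. ∎

## A Proofs of the Lower Bounds

Fix $\theta\in\mathbb R^d$ and a small $\tau>0$. The adversary with rate $\lambda$ plays $g_t=-\tau\theta$ and independent weights $a_t\sim\mathrm{Bernoulli}(\tau\lambda)$. Define
$$
F(\lambda)=\min_{w\in\mathcal W}\{\lambda\psi(w)-\langle\theta,w\rangle\},\qquad\mathcal E(w,\lambda)=\lambda\psi(w)-\langle\theta,w\rangle-F(\lambda)\ge0,
$$
and let $u_\lambda$ be a minimizer. The function $F$ is concave. Given $\lambda$ and the past,
$$\mathbb E[\ell_t(w_t)-\ell_t(u_\lambda)]=\tau\,\mathcal E(w_t,\lambda).\tag{7}$$

### A.1 Proof of Theorem 6

Take $\theta\in\partial\psi(u_0)$, and consider $\lambda$ near $1$. In the first case, $u_\lambda=\lambda^{-1/(p-1)}u_0$ is a minimizer. In the second, $u_\lambda$ is the $C^1$ solution of $\lambda\nabla\psi(u_\lambda)=\theta$. In both cases $F'(\lambda)=\psi(u_\lambda)$, the function $F$ is $C^2$ near $1$, and $F''(1)=-\nu$.

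Choose $\zeta>0$ with $(1-\zeta)/(1+\zeta)\ge1-\varepsilon$. Choose a short closed interval $I\subset(0,2)$ around $1$ on which $u_\lambda\in\mathcal U$ and $F''\le-(1-\zeta)\nu$. Set $\tau=M^{-2}$. For short enough $I$ and large $M$, we also have $\lambda(1-\tau\lambda)\ge1/(1+\zeta)$ on $I$.

The function $\mathcal E(w_t,\cdot)$ is nonnegative and $(1-\zeta)\nu$-strongly convex on $I$. If $\hat\lambda_t$ minimizes it over $I$, then
$$\mathcal E(w_t,\lambda)\ge\tfrac12(1-\zeta)\nu\,(\lambda-\hat\lambda_t)^2\qquad(\lambda\in I).$$

Draw $\lambda$ from a smooth density on $I$ that vanishes at the endpoints and has finite Fisher information $J$. The van Trees inequality [18] states that every estimator has mean squared error at least $1/(J+\mathbb E\,\mathcal I(\lambda))$, where $\mathcal I$ is the Fisher information of the sample. The estimator $\hat\lambda_t$ depends only on $a_1,\dots,a_{t-1}$, for which
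$$\mathcal I(\lambda)=\frac{(t-1)\tau}{\lambda(1-\tau\lambda)}\le(1+\zeta)(t-1)\tau .$$
By (7) and $T\tau=M$,
$$
\mathbb E\,\mathrm{Regret}_T(u_\lambda)\ge\frac{(1-\zeta)\nu}{2(1+\zeta)}\sum_{t=1}^T\frac\tau{J+(t-1)\tau}\ge(1-\varepsilon)\frac\nu2\log\Big(1+\frac MJ\Big).
$$
Jensen's inequality gives $\mathbb E\log\max\{M,A_T\}\le\log(M+\mathbb EA_T)\le\log(3M)$. Hence some realization satisfies the claim, with $b=\frac\nu2\log(1+3J)$. ∎

### A.2 Proof of Theorem 7

**Upper bound.** Apply Theorem 4 with $n=64$ and the quadratic stable sequence of Section 3.1. Take $w_0\in\mathcal W$ and $\eta=\operatorname{diam}(\mathcal W)/\sqrt V$, so that $\mathcal R_T(u)\le\operatorname{diam}(\mathcal W)\sqrt V$.

**Comparison of $\Sigma$ and $\Lambda$.** Number the terms of $\Sigma$ by $i=0,1,\dots$, starting from the largest $j$. Since $A\ge2^{10}$, the $i$-th term has $A/(16\cdot2^j)\ge2^{i-1}$. It is therefore at most $\Lambda/\log(1+2^{i-1})\le4\Lambda/(i+1)$. There are $O(\log A)$ terms, which gives the claim.

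**Lower bound.** One gradient of norm $\sqrt V$, parallel to a diameter and with the worse sign, forces regret $\frac12\operatorname{diam}(\mathcal W)\sqrt V$.

For the other term, fix $n\ge64$ and $u,x\in\mathcal W$. Write $\ell=n^{-1/2}$, $\delta=|\psi(u)-\psi(x)|$, $D=D_\psi(u,x)$ and $\omega_0=\sqrt n\delta-nD$. Choose $\theta\in\partial\psi(x)$ with $\langle\theta,u-x\rangle=\psi'(x;u-x)$. Let $\mu=-F''$, a nonnegative measure.

*Step 1: a flat chord forces curvature in $F$.* The point $x$ attains $F(1)$, so $\psi(x)$ is a supergradient of $F$ at $1$. Evaluating the objective at $u$ gives $F(\lambda)\le F(1)+D+(\lambda-1)\psi(u)$. Thus, for one of $\lambda=1\pm\ell$,
$$\ell\delta-D\le F(1)+(\lambda-1)\psi(x)-F(\lambda)\le\ell\,\mu([1-\ell,1+\ell]).$$
It follows that $\mu([1-\ell,1+\ell])\ge\ell\omega_0$.

*Step 2: the adversary.* Let $M=A/16$. Take $T$ large enough that $\tau=M/T$ satisfies $\tau\le1/3$ and $T\tau^2\|\theta\|^2\le V$. We use rates $\lambda\in[1-3\ell,1+3\ell]\subset[\frac12,\frac32]$. End the game as soon as the total weight exceeds $A-1$, so that both budgets hold.

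Let $\mathcal S_t$ be the event that round $t$ is played. It is determined by $a_1,\dots,a_{t-1}$. By Markov's inequality, its complement has probability at most $1.5M/(A-1)<0.1$. Put $e_t(\lambda)=\mathbb E_\lambda[\mathbf 1_{\mathcal S_t}\mathcal E(w_t,\lambda)]$. By (7), the learner's worst-case regret is at least $\tau\sum_te_t(\lambda)$ for every $\lambda$.

*Step 3: two-point comparisons.* Fix $t$, and define $r>0$ by
$$r^2=\frac1{32(n+(t-1)\tau)},$$
so that $r\le\ell$. Let $c\in[1-2\ell,1+2\ell]$. We use $\mathrm{KL}(\mathrm{Ber}(q_1)\|\mathrm{Ber}(q_2))\le(q_1-q_2)^2/(q_2(1-q_2))$. It shows that the laws of $a_1,\dots,a_{t-1}$ under the rates $c\pm r$ have divergence at most $16(t-1)\tau r^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

For every $w\in\mathcal W$,
$$
\mathcal E(w,c+r)+\mathcal E(w,c-r)\ge2F(c)-F(c+r)-F(c-r)=\int(r-|c-\lambda|)_+\,\mu(d\lambda).
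$$
The two laws overlap on $\mathcal S_t$ in mass at least $1-0.5-0.1$. So $e_t(c+r)+e_t(c-r)$ is at least $0.4$ times the right side. Integrating over $c$ and using Step 1,
$$2\int_{1-3\ell}^{1+3\ell}e_t(\lambda)\,d\lambda\ge0.4\,r^2\mu([1-\ell,1+\ell])\ge0.4\,r^2\ell\omega_0 .$$

Hence the average of $e_t$ over this interval is at least $r^2\omega_0/30$. For $\omega_0\ge0$, the worst-case regret is therefore at least
$$\frac{\omega_0}{960}\sum_{t=1}^T\frac\tau{n+(t-1)\tau}\ge\frac{\omega_0}{960}\log\Big(1+\frac A{16n}\Big).$$
Take the supremum over $u$, $x$ and $n$. ∎

### A.3 Proof of Corollary 8

Write $\Delta=\psi(u)-\psi(x)$ and $D=D_\psi(u,x)$. Note that $|\Delta|\le Y$.

*Part 1.* Choose a segment on which $\psi$ is non-constant. Choose a point $x$ inside it where the restriction of $\psi$ has a nonzero derivative. As $u\to x$ along the segment, $D=o(|\Delta|)$. So $\omega(64)>0$, and Theorem 7 applies.

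*Part 2.* If $\omega$ is bounded on $[64,\infty)$, then $\Sigma=O(\log A)$. Conversely, if $\mathfrak R=O(\log A)$, the lower bound with $A=n^2$ shows that $\omega$ is bounded there.

Next, boundedness of $\omega$ is equivalent to the existence of $c>0$ with $D\ge c\Delta^2$ for all $u,x\in\mathcal W$. Indeed, that inequality gives $\omega\le1/(4c)$. Conversely, suppose $\omega\le K$ with $K>0$, and let $\Delta\ne0$. Taking $\sqrt n=\max\{8,2K/|\Delta|\}$ gives
$$D\ge\frac{|\Delta|}{2\sqrt n}\ge\frac{\Delta^2}{\max\{16Y,4K\}}.$$

Finally, the first-order condition for concavity of $e^{-\alpha\psi}$ on $\mathcal W$ is that $D\ge(e^{-\alpha\Delta}-1+\alpha\Delta)/\alpha$ for all $u,x$. The right side lies between $\frac\alpha2e^{-\alpha Y}\Delta^2$ and $\frac\alpha2e^{\alpha Y}\Delta^2$. So this condition holds for some $\alpha>0$ exactly when a suitable $c$ exists.

*Part 3.* The triples $(u,x,\theta)$ with $u,x\in\mathcal W$ and $\theta\in\partial\psi(x)$ form a compact set. Hence $\omega(n)/\sqrt n$ decreases to $\max\{|\Delta|:D=0\}$. Moreover, $D=0$ exactly when $\psi$ is affine on $[x,u]$. If the limit is positive, both $\Lambda$ and $\Sigma$ have order $\sqrt A$. If it is zero, then $\Sigma=o(\sqrt A)$. ∎

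## B Proof of Theorem 4

If $\omega(n;\cdot)$ is identically infinite, there is nothing to prove. Otherwise, some point has finite modulus at every scale $m\ge n$, so the objectives below are proper. We use the convention $0\cdot\infty=0$.

**The learner.** Let $N_t=2^{10}n+A_t$ and
$$Q_t(w)=\sum_{s\le t}\frac{64a_s}{N_{s-1}}\,\omega(2^{-10}N_{s-1};w).$$
For $U\in[-1,1]$, let $w_t^U$ minimize over $\mathcal W$ the function
$$f_t^U(w)=\langle g_{1:t-1},w\rangle+2R_t(w)+Q_{t-1}(w)+\big(N_{t-1}+U\sqrt{N_{t-1}}\big)\psi(w).$$
The learner plays $w_t=\mathbb Ew_t^U$, with $U$ uniform on $[-1,1]$. We will show that
$$\mathbb E\min f_{t+1}^U\ge\mathbb E\min f_t^U+\ell_t(w_t).\tag{8}$$
Fix $t$, and write $a=a_t$, $N=N_{t-1}$, $\sigma=\sqrt N\ge32$ and $m=2^{-10}N$.

**Step 1: convexity.** For any $k\ge1$, the function $\omega(k;v)+(k+\sqrt k)\psi(v)$ equals
$$\sup_{x\in\mathcal W,\ \theta\in\partial\psi(x),\ \pm}\Big\{k\big(\psi(x)+\langle\theta,v-x\rangle\big)\pm\sqrt k\,\psi(x)+(1\mp1)\sqrt k\,\psi(v)\Big\}.$$
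It is therefore convex and lower semicontinuous in $v$. Since $k+\sqrt k\le2k$, the same holds for $Q_{t-1}+\frac18A_{t-1}\psi$. Consequently, for $|z|\le2\sigma$,
$$f_t^0+z\psi-2R_t-\tfrac N2\psi\quad\text{is convex on }\mathcal W.\tag{9}$$

For such $z$, the function $f_t^0+z\psi$ has a unique minimizer $w(z)$, which is continuous in $z$. Its minimum value $F(z)$ is concave, with $F'(z)=\psi(w(z))$. Put
$$H=F'(-2\sigma)-F'(2\sigma)\ge0 .$$

**Step 2: the modulus pays for the variation of $F'$.** We claim that, for $|z|\le2\sigma$ and $0\le\beta\le512$,
$$\min_v\big\{f_t^0(v)+z\psi(v)+\beta\,\omega(m;v)\big\}\ge F(z)+\tfrac3{256}\beta\sigma H.\tag{10}$$

Fix $v$ with $f_t^0(v)<\infty$, and let $e=f_t^0(v)+z\psi(v)-F(z)\ge0$. For one of $z'=\pm2\sigma$, the point $x=w(z')$ satisfies $\delta:=|\psi(v)-\psi(x)|\ge H/2$. By (3), (9) and $F(z)\le F(z')+(z-z')\psi(x)$,
$$\tfrac N2D_\psi(v,x)\le f_t^0(v)+z'\psi(v)-F(z')\le e+(z'-z)(\psi(v)-\psi(x))\le e+4\sigma\delta .$$
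Using this $x$ in the definition of the modulus,
$$\omega(m;v)\ge\frac{\sigma\delta}{32}-\frac{e+4\sigma\delta}{512}\ge\frac{3\sigma H}{256}-\frac e{512}.$$
Multiplying by $\beta$ and adding $e$ proves (10).

**Step 3: splitting the update.** We have $f_{t+1}^U=\frac12(p^U+q^U)$, where
$$
p^U=f_t^U+2\langle g_t,\cdot\rangle+4(R_{t+1}-R_t),\qquad q^U=f_t^0+Z'\psi+\frac{128a}N\,\omega(m;\cdot),
$$
and
$$Z=\sigma U,\qquad Z'=Z+2a+2\big(\sqrt{N+a}-\sigma\big)U .$$

By (3) and (9), $f_t^U(v)\ge\min f_t^U+2D_{R_t}(v,w_t^U)$. Combining this with (4) and $R_{t+1}\ge R_t$ gives
$$\min p^U\ge\min f_t^U+2\langle g_t,w_t^U\rangle.\tag{11}$$
Also $|Z'-Z-2a|\le a|U|/\sigma$, so $|Z'|\le2\sigma$. Hence (10) gives
$$\min q^U\ge F(Z')+\frac{3aH}{2\sigma}.\tag{12}$$

**Step 4: averaging.** We claim that
$$\mathbb EF(Z')-\mathbb EF(Z)-2a\,\mathbb EF'(Z)\ge-\frac{5aH}{4\sigma}.\tag{13}$$
Since $\mathbb EZ'-\mathbb EZ=2a$, the left side is unchanged when a linear function is subtracted from $F$. We may thus assume $|F'|\le H/2$ on $[-2\sigma,2\sigma]$. Then
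$$\mathbb EF(Z')\ge\mathbb EF(Z+2a)-\frac{aH}{4\sigma}.$$
For $0\le r\le2a$, uniformity of $Z$ gives
$$\mathbb E[F'(Z+r)-F'(Z)]=\frac1{2\sigma}\int_0^r\big(F'(\sigma+y)-F'(-\sigma+y)\big)\,dy\ge-\frac{rH}{2\sigma}.$$
Integrating over $r\in[0,2a]$ gives at least $-a^2H/\sigma\ge-aH/\sigma$. This proves (13).

Now $F(Z)=\min f_t^U$ and $F'(Z)=\psi(w_t^U)$. So (12) and (13) yield
$$\mathbb E\min q^U\ge\mathbb E\min f_t^U+2a\,\mathbb E\psi(w_t^U).$$
Average this with (11), and use convexity of $\ell_t$, to obtain (8).

**Conclusion.** Sum (8) over $t$. Since $\mathbb EU=0$ and $\min f_1^U\ge2\min R_1$,
$$\mathrm{Regret}_T(u)\le2\mathcal R_T(u)+2^{10}n\psi(u)+Q_T(u).$$
The rounds $s$ with $2^{-10}N_{s-1}\in[2^jn,2^{j+1}n)$ have total weight at most $2^{10+j}n+1\le2^{11+j}n$. Since $\omega(k;u)/k$ is non-increasing in $k$, they contribute at most $2^7\omega(2^jn;u)$ to $Q_T(u)$. Summing over $j$ proves the theorem. The same proof applies with $\omega(k)$ in place of $\omega(k;\cdot)$. ∎

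## C Proof of Theorem 5

The function $\nu$ is continuous on the compact set $\mathcal W$. Choose a polynomial $\tilde\nu$ with $\nu+\varepsilon/2\le\tilde\nu\le\nu+\varepsilon$ on $\mathcal W$. For a large constant $N_0\ge2$, put
$$N_t=N_0+A_t,\qquad c_t=\sum_{s\le t}\frac{a_s}{2N_{s-1}}\le\tfrac12\log(1+A_t),\qquad\Omega_t=N_t\psi+c_t\tilde\nu .$$

Fix a small $\zeta>0$. As $N_0\to\infty$, the ratio $c_t/N_t$ tends to zero uniformly. So for large $N_0$, the function $\Omega_t-(1-\zeta)N_t\psi$ is convex on $\mathcal W$. With $N=N_{t-1}$ and $a=a_t$, condition (5) then follows from
$$a\big(\psi(w)-\psi(v)\big)-(1-\zeta)ND_\psi(v,w)\le\frac{a\,\tilde\nu(v)}{2N}.\tag{14}$$

On $\mathcal W$, the function $\psi$ is Lipschitz and strongly convex. Hence the left side of (14) is nonpositive unless $\|v-w\|\le C/N$, for a constant $C$ independent of $N$.

In the remaining case, let $\rho^2=(w-v)^\top\nabla^2\psi(v)(w-v)$. For large $N_0$, uniform continuity of the Hessian gives
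$$D_\psi(v,w)\ge\tfrac12(1-\zeta)\rho^2,\qquad\psi(w)-\psi(v)\le\sqrt{\nu(v)}\,\rho+\rho^2 .$$
Maximizing over $\rho$ bounds the left side of (14) by
$$\frac{a^2\nu(v)}{2\big((1-\zeta)^2N-2\big)}.$$
Since $a\le1$ and $\nu$ is bounded, this is at most $a\tilde\nu(v)/(2N)$ once $\zeta$ is small and $N_0$ is large. Lemma 2 now gives the theorem, with $b=N_0\max_{\mathcal W}\psi$. ∎

## D Proof of Lemma 1

We use the $\cosh$ potential of [19], mixed over learning rates as in [20]. Let $C(x)=\cosh\|x\|$, and define
$$\Phi_t(S)=\epsilon h_1^2\int_0^{1/(2h_t)}C(\eta S)\,e^{-2\eta^2V_{t-1}}\,d\eta,\qquad R_t=\Phi_t^* ,$$
where $*$ denotes the Fenchel conjugate. The functions $\Phi_t$ are radial, smooth, strictly convex, superlinear and non-increasing in $t$. So the $R_t$ have the required regularity and monotonicity. For the bound at time $T$, we may set $h_{T+1}=h_T$.

**Stability.** We have $\nabla^2C\preceq C\cdot I$, $\|\nabla C\|\le C$ and $C(x+y)\le e^{\|y\|}C(x)$. For $\|y\|\le\frac12$, Taylor's theorem therefore gives
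$$C(x+y)\le C(x)+\langle\nabla C(x),y\rangle+\|y\|^2C(x)\le e^{2\|y\|^2}\big(C(x)+\langle\nabla C(x),y\rangle\big).$$
Take $x=\eta S$ and $y=-\eta g_t$, and integrate over $\eta$. This yields
$$\Phi_{t+1}(S-g_t)\le\Phi_t(S)-\langle g_t,\nabla\Phi_t(S)\rangle .$$
Choose $S=\nabla R_t(w)$, so that $\nabla\Phi_t(S)=w$. Substituting into $R_{t+1}(v)\ge\langle S-g_t,v\rangle-\Phi_{t+1}(S-g_t)$ gives (4).

**The bound.** First, $-\min R_1=\Phi_1(0)=\epsilon h_1/2$. Next, for $0<\eta\le1/(2h_T)$, restricting the integral to $[\eta/2,\eta]$ shows that
$$\Phi_{T+1}(S)\ge\tfrac14\epsilon h_1^2\eta\,\exp\big(\eta\|S\|/2-2\eta^2V_T\big).$$
Taking conjugates,
$$R_{T+1}(u)\le\frac{2\|u\|}\eta\left(\log\Big(e+\frac{8\|u\|}{\epsilon h_1^2\eta^2}\Big)+2\eta^2V_T\right).$$
Choose $\eta=\frac12\min\{1/h_T,\sqrt{L/\bar V}\}$. Then $\eta^{-2}\le4\bar V$, so the logarithm is at most $L$. The right side is then at most $4\|u\|h_TL+6\|u\|\sqrt{\bar VL}$. ∎
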